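# Subexponential Satisfiability and the ETH Lower Bound for Projective Syntactic Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Schluter (2019) states that, under the Exponential Time Hypothesis (ETH), projective maximum spanning tree decoding has no truly subcubic algorithm. We give a short proof of this statement. The proof shows that ETH is false, a fact first announced in October 2026, so the statement holds vacuously. Apart from the classical sparsification lemma and Hoeffding's inequality, the argument is self-contained. It consists of three short lemmas and uses no tensor networks or recursion. We also deduce from a recent shortest-paths algorithm that decoding is truly subcubic for polynomially bounded integer weights. For such weights, every proof of the statement must refute ETH.

## 1 Introduction

Conditional lower bounds are the usual explanation for why parsing algorithms resist improvement. Several of the hypotheses behind such bounds were refuted in 2026. This paper revisits the main theorem of Schluter (2019), which says that the cubic exponent of Eisner's (1996) algorithm for projective maximum spanning tree (MST) decoding is optimal under ETH.

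**The context.** The published argument encodes $3k$-Clique on $n$ vertices as a decoding instance of length $O(n^k)$. A subcubic decoder then gives running time $O(n^{3k-k\epsilon})$, which the argument treats as $n^{o(k)}$. But the exponent $(3-\epsilon)k$ is linear in $k$, so the clique lower bound of Chen et al. (2006) is not contradicted. Simpler gadgets would leave this gap open.

The theorem is nevertheless true, because ETH is false (OpenAI, 2026; Claude, 2026). Citing that result would hide all of the difficulty, so we prove it.

**Our contributions.**

1. We prove the theorem as stated, by giving a deterministic subexponential algorithm for 3-SAT (Section 4). After sparsification, the algorithm rewrites one cubic polynomial, the number of falsified clauses, and sums its powers. The proof uses no lemma of Schluter (2019) and invokes no result from 2026. Section 3 credits the ideas it borrows and states the limits of our comparison with earlier proofs.
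2. Using the shortest-paths algorithm of Alman and Vassilevska Williams (2026), we decode in time $O(n^{2.99975})$ when the weights are polynomially bounded integers (Section 5). This is not part of the proof, but it explains why the proof has to attack the hypothesis.

## 2 Preliminaries

**Projective decoding.** The input is a weighted digraph on positions $1,\dots,n$. A rooted spanning tree is *projective* if each vertex and its descendants form an interval. The task is to find such a tree of maximum weight.

**ETH and sparsification.** A 3-CNF formula has at most three literals per clause. ETH asserts that, for some $c>0$, no deterministic algorithm decides satisfiability of such formulas on $\nu$ variables in time $O(2^{c\nu})$ (Impagliazzo and Paturi, 2001). A weaker version only excludes time $2^{o(\nu)}$. Our proof covers both. We use the following result of Impagliazzo, Paturi and Zane (2001).

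**Sparsification Lemma.** *There is an algorithm that takes a rational $\epsilon>0$ and a 3-CNF formula on $\nu$ variables, and writes the formula as a disjunction of at most $2^{\epsilon\nu}$ 3-CNF formulas. Each has at most $C\nu$ clauses, where $C$ depends only on $\epsilon$. For fixed $\epsilon$, the running time is $2^{\epsilon\nu}\mathrm{poly}(\nu)$.*

**The Boolean cube.** For $u,w\in\{0,1\}^d$, we write $u\oplus w$ for their sum modulo 2, $w\cdot u$ for their dot product *over the integers*, and $|u|$ for the number of ones in $u$. Distance means Hamming distance. Every function $y:\{0,1\}^d\to\mathbb R$ satisfies the inversion formula

$$y(u)=2^{-d}\sum_w(-1)^{w\cdot u}\,\hat y(w),\qquad\text{where}\quad \hat y(w)=\sum_u(-1)^{w\cdot u}\,y(u).$$

By Hoeffding's (1963) inequality, a sum of at most $d$ independent fair bits differs from its mean by more than $D/2$ with probability at most $2e^{-D^2/(2d)}$.

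## 3 Related Work

**State of the art in refuting ETH.** OpenAI (2026) and Claude (2026) gave the first refutations, with the explicit time bound $2^{O(\nu\log\log\nu/\sqrt{\log\nu})}$. We need only $2^{o(\nu)}$. Mazor and Pass (2026) then gave an elementary refutation. Most recently, Gaspers (2026) gave a short proof along the route of Claude (2026), in the more general setting of ring-valued constraints.

Gaspers also starts from sparsification. His proof then has four stages:

- conversion to a network in which each variable is read twice, and then to a normal form (his Lemmas 5 and 13);
- a rank decomposition of two crossing equality tests (Lemmas 7 and 8);
- a second-moment argument that rebalances the network after constraints are merged (Lemma 10);
- an amplification step that gains a constant factor in the exponent, and its iteration (Lemmas 11 and 12).

Our proof builds no network and rebalances nothing. It obtains the whole saving in one pass, from one interpolation and one averaging argument.

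**Borrowed ideas.** The idea of Lemma 1.1 is OpenAI's: flipping many bits equals a polynomial in single-bit flips, up to a correction of small rank. We took it from Remark 9 of Gaspers (2026), which summarises an exposition by O'Donnell. OpenAI's proof also contains a layout lemma and a counting routine (see Chen et al., 2026), so our overall plan should not be regarded as new. Interpolating parity near the middle of the cube appears in Alman and Williams (2017). Recovering data from a short common hint and a few other entries goes back to Valiant (1977), and the title of Mazor and Pass (2026) suggested that reading to us. Sorting the terms of an expansion by which factor has low degree is the device of Croot, Lev and Pach (2017).

What we add is a short execution of this plan. The layout is a cyclic deal, and the counting step applies the multinomial theorem to the number of falsified clauses.

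The texts of OpenAI (2026), Claude (2026) and Mazor and Pass (2026) were not available to us. Our claim of greater simplicity therefore rests on the comparison with Gaspers (2026). We could not check it against Mazor and Pass, whose argument may overlap with ours.

**Related computational hardness results.** Schluter's reduction is modelled on the clique reduction of Abboud et al. (2015) for context-free parsing. In the other direction, Valiant (1975) reduced parsing to matrix multiplication, and Bringmann et al. (2017) use a weighted version of his reduction. Section 5 is a simple instance of that method.

## 4 The Lower Bound for First-Order Projective Decoding

We now prove the statement of Schluter (2019). The proof does not depend on which arc weights are allowed.

**Theorem 1.** *If ETH holds, then for no constant $\epsilon>0$ can a projective MST of a weighted digraph on $n$ positions be found in time $O(n^{3-\epsilon})$.*

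**Notation and conventions.** Fix an integer $b\ge 27$ and put

$$d=b^6,\qquad D=b^4,\qquad K=2^d,\qquad r=2^b.$$

The $K$ points of $\{0,1\}^d$ are called *sites*. To *deal* a list of objects is to assign them to the sites in cyclic order. We write $\mathbf 1[\cdot]$ for an indicator. Polynomial bounds may depend on $b$, in their degree as well as their coefficients. All arithmetic is exact.

**Proof (of Theorem 1).** We show that ETH is false. The main task is to count the satisfying assignments $x\in\{0,1\}^N$ of a 3-CNF formula $F$ in which each variable occurs at most three times. We may assume that no clause is empty, so there are $M\le 3N$ clauses. We may also assume that $N$ is large in terms of $b$, since otherwise we use exhaustive search.

Reading the literal $\neg x_j$ as $1-x_j$, the number of clauses falsified by $x$ is

$$V(x)=\sum_{\text{clauses }c}\ \prod_{\ell\in c}(1-\ell).\tag{1}$$

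**Constructing the layers.** Deal the variables. The *type* of a clause is the list of the sites of its variables, so there are at most $3K^3$ types. Deal the clauses of each type separately. An occurrence of a variable in a clause *goes from* the site of the variable *to* the site of the clause.

At most $3\lceil N/K\rceil$ occurrences go from any site $u$. A site $v$ receives at most a $1/K$ share of the clauses of each type, plus one. Hence the number of occurrences from $u$ to $v$ is at most

$$3\lceil N/K\rceil/K+9K^3\le 4N/K^2.$$

For each $s\in\{0,1\}^d$ and each positive integer $i\le 4N/K^2$, define a *layer* $y_{s,i}$ as follows. Its entry $y_{s,i}(u)$ is the variable of the $i$th occurrence from $u$ to $u\oplus s$, or $0$ if there is no such occurrence. There are at most $4N/K$ layers, and every occurrence is represented in one of them.

**Idea of the proof.** Once a few linear forms in $x$ are fixed, each occurrence can be expressed through variables near its clause. Each monomial of $V$ then involves only variables that are near one another. For each term in the expansion of a power of $V$, we can cut the variables into $r$ parts so that few factors straddle the cut. We multiply out those factors and sum over each part separately.

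**Lemma 1.1.** *For each $s\in\{0,1\}^d$ there is a set $W_s\subseteq\{0,1\}^d$ of size at most $2Ke^{-b^2/2}$ with the following property. For each site $v$ there are rationals $\alpha_u,\beta_w$ such that every function $y:\{0,1\}^d\to\mathbb R$ satisfies*

$$y(v\oplus s)=\sum_{u:\ |u\oplus v|\le D}\alpha_u\,y(u)+\sum_{w\in W_s}\beta_w\,\hat y(w).\tag{2}$$

*The sets and coefficients can be computed from $b$.*

*Proof.* Let $W_s$ consist of those $w$ for which $w\cdot s$ differs from $|s|/2$ by more than $D/2$. Hoeffding's inequality gives the size bound, since $D^2/d=b^2$.

At most $D+1$ integers $k$ lie within $D/2$ of $|s|/2$. Interpolate a rational polynomial $p$ of degree at most $D$ with $p(k)=(-1)^k$ at all of them. By inversion,

$$y(v\oplus s)=\frac1K\sum_w(-1)^{w\cdot v}(-1)^{w\cdot s}\,\hat y(w).$$

Replace $(-1)^{w\cdot s}$ by $p(w\cdot s)$. Only the terms with $w\in W_s$ change, and the difference supplies the second sum in (2). After the replacement, the coefficient of $y(u)$ is

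$$\alpha_u=\frac1K\sum_w(-1)^{w\cdot(u\oplus v)}\,p(w\cdot s).$$

Each monomial of $p(w\cdot s)$ involves at most $D$ coordinates of $w$. If $|u\oplus v|>D$, the monomial omits a coordinate where $u$ and $v$ differ, and summing over that coordinate cancels its contribution. So $\alpha_u=0$ in this case. □

Define the *hint* $h(x)$ to be the list of the values $\hat y_{s,i}(w)$, over all layers $y_{s,i}$ and all $w\in W_s$. Its length $H$ satisfies

$$H\le (4N/K)\cdot 2Ke^{-b^2/2}=8Ne^{-b^2/2}.$$

Each entry is a signed sum of at most $K$ variables. Thus $h$ is linear in $x$ and takes values in $\Omega=\{-K,\dots,K\}^H$.

The *spread* of a monomial in $x$ is the set of coordinates in $\{1,\dots,d\}$ on which the sites of its variables do not all agree. A constant has empty spread.

**Lemma 1.2.** *Given $\eta\in\Omega$, we can compute in polynomial time a polynomial $V^\eta$ of degree at most 3 that equals $V$ on all assignments with $h(x)=\eta$. Each of its monomials has a spread of size at most $3D$.*

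*Proof.* Each occurrence in a clause at site $v$ has the form $y_{s,i}(v\oplus s)$. In (1), replace it by the right side of (2), taking the values $\hat y_{s,i}(w)$ from $\eta$. This preserves its value whenever $h(x)=\eta$. The clause now contributes a product of at most three affine forms in variables within distance $D$ of $v$. In each resulting monomial, all sites agree with $v$ outside a set of at most $3D$ coordinates. □

**Lemma 1.3.** *The satisfying assignments of $F$ can be counted in time $2^{\delta_bN}\mathrm{poly}(N)$, where $\delta_b\to0$ as $b\to\infty$.*

*Proof.* Since $V(x)\in\{0,\dots,M\}$, the number of satisfying assignments is

$$\sum_{\eta\in\Omega}\ \sum_x\mathbf 1[h(x)=\eta]\prod_{k=1}^M\Big(1-\frac{V^\eta(x)}k\Big).$$

Fix $\eta$ and write $V^\eta=\sum_{|J|\le 3D}V_J$, where $V_J$ collects the monomials with spread $J$. Expand the product over $k$ as a polynomial in the at most $K$ symbols $V_J$. It has at most $(M+1)^K$ terms, a polynomial number. So it suffices to compute sums of the form

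$$\sum_x\mathbf 1[h(x)=\eta]\prod_JV_J(x)^{m_J},\qquad\text{where }\sum_Jm_J\le M.\tag{3}$$

Fix such a sum. Divide the $d$ coordinates into $b^5$ blocks of size $b$. Each $J$ meets at most $3b^4$ blocks, so by averaging some block $B$ satisfies

$$\sum_{J:\ J\cap B\ne\emptyset}m_J\le 3M/b\le 9N/b.\tag{4}$$

Divide the variables into $r$ *parts* according to the restriction of their site to $B$. Each part has at most $(K/r)\lceil N/K\rceil\le N/r+K$ variables.

Call a function of $x$ *separable* if it is given as a product of $r$ polynomial-time computable functions, one for each part. Its sum over all $x$ is a product of $r$ smaller sums, and can be computed in time $2^{N/r}\mathrm{poly}(N)$. The summand of (3) has three factors, and we write each as a sum of separable functions.

1. **The indicator.** By linearity, $h=h_1+\dots+h_r$, where $h_j$ depends only on part $j$ and takes values in $\Omega$. The indicator is the sum of $\prod_j\mathbf 1[h_j(x)=\eta_j]$ over all $\eta_1,\dots,\eta_r\in\Omega$ that add up to $\eta$. This gives at most $|\Omega|^r$ terms.
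2. **The product over $J$ disjoint from $B$.** Each monomial of such a $V_J$ lies within one part. So $V_J$ is a sum of $r$ polynomials, one for each part. The multinomial theorem gives at most $(M+1)^{rK}$ terms, a polynomial number.
3. **The product over $J$ meeting $B$.** By (4), this has degree at most $27N/b$. Multiply it out one factor at a time, using $x_j^2=x_j$. Monomials are separable, and at every stage their number is at most
$$\sum_{k\le 27N/b}\binom Nk\le(eb/27)^{27N/b}\le b^{27N/b}.$$

Each list can be generated within a polynomial factor of its stated bound. All numbers have polynomially many bits, since the coefficients in (2) depend only on $b$ and all degrees are $O(N)$.

A product of three separable functions is separable, so multiplying the three lists and summing term by term evaluates (3). Including the loop over $\eta$, the total time is

$$|\Omega|^{r+1}\cdot b^{27N/b}\cdot2^{N/r}\cdot\mathrm{poly}(N).$$

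Since $\log_2|\Omega|\le(d+2)H$, we may take

$$\delta_b=8(2^b+1)(b^6+2)e^{-b^2/2}+\frac{27\log_2b}{b}+2^{-b},$$

which tends to $0$. □

To finish, take any 3-CNF formula on $\nu$ variables and sparsify it with parameter $\epsilon$. In each resulting formula, give every occurrence of a variable its own copy. Tie the copies of each repeated variable together by a cycle of implications. This standard step preserves satisfiability and leaves $N\le3C\nu$ variables, each occurring at most three times.

Choose $b$ with $3C\delta_b\le\epsilon$ and apply Lemma 1.3 to each formula. This decides satisfiability in time $2^{2\epsilon\nu}\mathrm{poly}(\nu)$. As $\epsilon$ is arbitrary, ETH is false.

For the weaker version of ETH, note that the procedure is correct for every choice of $\epsilon$ and $b$. Run it in lockstep for all integers $1\le1/\epsilon\le\nu$ and $27\le b\le\nu+27$, and return the first answer. Every fixed pair is included once $\nu$ is large, so this single algorithm takes time $2^{o(\nu)}$.

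The hypothesis of Theorem 1 fails in both versions, and the theorem follows. □

The same argument gives Schluter's extension to other output structures.

**Corollary 1.1.** *If ETH holds, then neither maximum spanning projective DAGs nor maximum spanning projective digraphs can be found in time $O(n^{3-\epsilon})$, for any constant $\epsilon>0$.*

## 5 Max-Plus Simulation of Eisner's Algorithm

One might hope to prove Theorem 1 by showing that decoding is hard. We now show that its conclusion is false for polynomially bounded integer weights.

Alman and Vassilevska Williams (2026) solve all-pairs shortest paths deterministically in time $O(g^{2.9995})$ on $g$-vertex digraphs with polynomially bounded integer weights. Applied to a three-layer graph, this computes the max-plus product $\max_k(X_{ik}+Y_{kj})$ of two $g\times g$ matrices with such entries within the same bound.

Let $S[i,j]$ be the weight of the arc from $i$ to $j$, and let $L\ge1$ bound the absolute weights. Give missing arcs weight $-2nL$, so that an optimal tree avoids them whenever possible. Eisner's algorithm sets $C_\to[i,i]=C_\leftarrow[i,i]=0$ and computes, for $i<j$,

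$$\begin{aligned}
T[i,j]&=\max_{i\le k<j}\big(C_\to[i,k]+C_\leftarrow[k+1,j]\big),\\
I_\to[i,j]&=T[i,j]+S[i,j],\qquad I_\leftarrow[i,j]=T[i,j]+S[j,i],\\
C_\to[i,j]&=\max_{i<k\le j}\big(I_\to[i,k]+C_\to[k,j]\big),\\
C_\leftarrow[i,j]&=\max_{i\le k<j}\big(C_\leftarrow[i,k]+I_\leftarrow[k,j]\big).
\end{aligned}$$

The best tree with root $k$ has weight $C_\leftarrow[1,k]+C_\to[k,n]$. An optimal tree can be recovered from the tables in time $O(n^2)$.

Cut the positions into intervals of length $g=\lceil\sqrt n\rceil$, the last possibly shorter. Process the pairs of intervals $P\le Q$ by increasing distance, filling in all cells with $i\in P$ and $j\in Q$ in two steps.

1. Consider the split points $k$ for which both $k$ and $k+1$ lie strictly between $P$ and $Q$. Their operands belong to closer pairs and are already known. Their contributions to all three maxima, for all cells at once, take $O(n/g)$ max-plus products of size $g$.
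2. Visit the cells by increasing $j-i$. Evaluate the recurrences in the order displayed, trying the at most $2g+1$ remaining split points directly.

All entries remain polynomially bounded. The total time is $O\big((n/g)^3g^{2.9995}+n^2g\big)$, which proves the following.

**Theorem 2.** *Using the algorithm of Alman and Vassilevska Williams (2026), projective MST decoding with polynomially bounded integer weights takes deterministic time $O(n^{2.99975})$.*

These weights include the weights 1 and 2 of Schluter's instances. For this class, Theorem 1 is therefore equivalent to the failure of ETH.

## 6 Concluding Remarks

The ETH lower bound for projective decoding is a true implication with a false hypothesis. After sparsification, its proof needs only a cyclic layout, an interpolation of parity and an averaging argument. The implication gives no evidence that decoding requires cubic time, and for polynomially bounded integer weights decoding is in fact truly subcubic. Both algorithms in this paper are of asymptotic interest only.
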